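# Certifying the Oracle Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence set yields two bounds on loss. Minimizing worst-case loss over the set gives an action together with a P-certificate in the sense of Andrews and Chen (2025). Reversing the minimum and the supremum gives a smaller *oracle bound*, which shows that a good action exists without naming one. We ask whether a named action can be certified as tightly. For Gaussian estimates and translation-equivariant confidence sets, it can. Every such set can be replaced by one convex set, calibrated by a coin flip, whose certificate stochastically dominates the original oracle bound in every convex decision problem and at every parameter value. Without the coin flip, the comparison loses a factor of at most $1/(1-\alpha)$. The result identifies a minimal essentially complete class of confidence sets. It rests on an inequality for Minkowski sums that characterizes the Gaussian among smooth positive densities in two or more dimensions. We give a counterpart for E-certificates.

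## 1. Introduction

Evidence that some policy would do well is not yet a recommendation. A decision-maker needs a particular policy, with a guarantee for that policy. Andrews and Chen (2025) formalize this requirement: an action $\delta$ and a bound $R$ form a *P-certified decision* if $P_\theta\{L(\delta,\theta)\le R\}\ge1-\alpha$ for all $\theta$. They show that it suffices to consider the as-if decisions of Manski (2021), which start from a confidence set $\hat\Theta$ and report
$$R_{\hat\Theta}=\inf_{a\in\mathcal A}\ \sup_{\theta\in\hat\Theta}L(a,\theta).\tag{1}$$
Their completeness theorem leaves open which confidence sets to use.

The same confidence set supports a second bound,
$$\underline R_{\hat\Theta}=\sup_{\theta\in\hat\Theta}\ \inf_{a\in\mathcal A}L(a,\theta)\ \le\ R_{\hat\Theta}.\tag{2}$$
This is an upper confidence bound for the loss of an oracle who knows $\theta$, so we call it the *oracle bound*. It comes with no action. When $\hat\Theta$ is nonconvex, the gap between (1) and (2) can be infinite even if mixed actions are allowed. Nonconvex sets arise, for example, from the Simes test and from other tests based on order statistics. Taking the convex hull does not help: for linear losses, it closes the gap by raising (2) to (1).

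Is this gap a real cost of naming an action? Our main result is that it is not, when estimates are Gaussian and the confidence set is translation equivariant. For every such set there is a convex confidence set whose certificate (1) stochastically dominates the *oracle bound* (2) of the original. The replacement depends on neither the loss nor the true parameter, and it works for all convex decision problems at once. The comparison is exact in every dimension. It uses a coin flip to spend excess coverage, and omitting the coin flip raises tail probabilities by a factor of at most $1/(1-\alpha)$.

The result follows from a geometric statement. Let $\gamma$ be a nondegenerate Gaussian measure. For every Borel set $C$ of positive measure, there is a convex set $K$ such that
$$\gamma(K)\ge\gamma(C)\qquad\text{and}\qquad\frac{\gamma(K+D)}{\gamma(K)}\le\frac{\gamma(C+D)}{\gamma(C)}\quad\text{for every Borel convex }D.\tag{3}$$

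We next show that neither equivariance nor Gaussianity can be dropped. We then illustrate the result with confidence bounds for optimal welfare and with tests of whether any treatment is beneficial. Finally, we turn to E-certificates, where a single log-convex e-variable matches the oracle bound in expected logarithm.

Two lines of work are closest to (3). If $D$ is restricted to single points, (3) follows from the complete class theorem of Birnbaum (1955) and Matthes and Truax (1967), which even gives $\gamma(K)=\gamma(C)$. That theorem controls the probability of excluding each false parameter value separately. A certificate requires excluding a whole convex set of values at once. If $D$ is instead a small ball, (3) concerns Gaussian perimeter. Caselles, Miranda and Novaga (2010) and Chambolle, Goldman and Novaga (2013) prove convexity of minimizers for perimeter and related local functionals in Gauss space, one functional at a time. In (3), the sets $D$ have arbitrary size, shape and location, and one $K$ serves them all. Our proof borrows the alternation of Prékopa's theorem and Hölder's inequality that Fathi, Gozlan and Prodhomme (2020) use to prove Caffarelli's contraction theorem.

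Section 2 states the results for P-certificates, Section 3 gives the illustrations, and Section 4 treats E-certificates. Proofs not given in the text are in the appendix.

## 2. P-certificates for the oracle bound

The analyst observes $Y=\theta+Z$, where $\theta\in\mathbb R^n$ is unknown and $Z\sim\gamma=N(0,\Sigma)$ for a known positive definite $\Sigma$. Fix $\alpha\in(0,1)$. Following Andrews and Chen, we set $\sup\emptyset=-\infty$ and say that a bound $R$ *weakly dominates* $\tilde R$ if
$$P_\theta(R\ge r)\le P_\theta(\tilde R\ge r)\quad\text{for all }\theta\in\mathbb R^n,\ r\in\mathbb R.$$

**Definition 1.** A decision problem is *convex* if $\mathcal A$ is a nonempty compact convex subset of a Euclidean space, and $L(a,\theta)$ is continuous, quasi-convex in $a$, and quasi-concave in $\theta$.

Examples include choosing a lottery over treatments, dividing a budget among programs, and choosing the share of each subgroup to treat. In each, $L(a,\theta)=-a'\theta$.

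**Definition 2.** A confidence set is *equivariant* if $\hat\Theta=Y-C$, where $C\subseteq\mathbb R^n$ is fixed or drawn independently of $Y$, and $\mathbb E\gamma(C)\ge1-\alpha$. For a closed convex $K$ with $\gamma(K)\ge1-\alpha$, the *calibrated convex set* $\hat\Theta_K$ equals $Y-K$ with probability
$$p_K=(1-\alpha)/\gamma(K),$$
independently of $Y$, and is empty otherwise.

Thus $\hat\Theta_K$ is equivariant and has coverage exactly $1-\alpha$. We assume that all random sets have Borel graphs, so the suprema below are universally measurable.

**Example (Inference on winners with mixed actions).** Let $\Sigma=I$, let $\mathcal A$ be the simplex, and let $L(a,\theta)=-a'\theta$. Write $z_{(1)}\ge\dots\ge z_{(n)}$ for the ordered coordinates of $z$. With $c_k=\Phi^{-1}(1-k\alpha/n)$, the set $C=\{z:z_{(k)}\le c_k\text{ for all }k\}$ has probability $1-\alpha$ (Simes, 1986). Its two bounds, expressed as payoffs, are
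$$-\underline R_{\hat\Theta}=\max_k\,(Y_{(k)}-c_k),\qquad -R_{\hat\Theta}=\max_k\frac1k\sum_{i\le k}(Y_{(i)}-c_i).$$
The oracle bound uses the most favorable order statistic, while the certificate must average it with all those above it.

For a starker case, take $n\ge3$ odd and $C=\{z:\operatorname{median}(z)\le c\}$. The oracle bound says that the best mean is at least $\operatorname{median}(Y)-c$, where $c=O(n^{-1/2})$. The convex hull of $C$ is $\mathbb R^n$, so as-if optimization certifies nothing. ∎

### 2.1. Convex confidence sets suffice

**Theorem 1.** *For every equivariant confidence set $\hat\Theta=Y-C$, there is a calibrated convex set $\hat\Theta_K$ with the following properties.*

1. *In every convex decision problem, as-if optimization over $\hat\Theta_K$ gives a P-certified decision whose certificate $R_{\hat\Theta_K}$ weakly dominates the oracle bound $\underline R_{\hat\Theta}$.*
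2. *If $C$ is nonrandom, then $K$ lies in the closed convex hull of $C$. Hence $R_{\hat\Theta_K}\le R_{\hat\Theta}$ in every realization, for any action space and any loss that is continuous and quasi-convex in $\theta$.*

The analyst can therefore publish one set without knowing who will use it. Consider a reader with a convex problem who adopts the recommendation whenever its certificate is at most a default cost. She adopts at least as often as she would have under the oracle bound, and she now has an action that carries the guarantee. Part 2 covers readers who care about regret or must choose a single treatment. With linear payoffs, the replacement never weakens their certificates.

An analyst who objects to reporting an empty set can always report $Y-K$. This set is nonrandomized and has coverage at least $1-\alpha$. Since $p_K\ge1-\alpha$, it satisfies
$$P_\theta(R_{Y-K}\ge r)\le\frac{P_\theta(\underline R_{\hat\Theta}\ge r)}{1-\alpha}\tag{4}$$
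in every convex problem. At the 95% level, the factor is below $1.053$.

Theorem 1 also determines which equivariant sets are worth considering. Say that one confidence set *dominates* another if its certificate (1) weakly dominates the other's in every convex problem.

**Corollary 1.** *The calibrated convex sets form a minimal essentially complete class of equivariant confidence sets. That is, every equivariant set is dominated by some $\hat\Theta_K$, and $\hat\Theta_{K'}$ dominates $\hat\Theta_K$ only if $K'=K$.*

In particular, no equivariant set improves on an exact max-$t$ or Scheffé set in one convex problem without doing worse somewhere else.

### 2.2. A convexification inequality

To see where Minkowski sums enter, let $V(\theta)=\min_aL(a,\theta)$. In a convex problem, $\{V>r\}$ is convex. The oracle bound exceeds $r$ exactly when $\hat\Theta$ meets this set. For nonrandom $C$, it follows that
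$$P_\theta(\underline R_{\hat\Theta}>r)=\gamma(C+D),\qquad D=\{V>r\}-\theta.\tag{5}$$
The loss, the threshold and the true parameter thus enter only through one convex set $D$.

To cover random $C$, we replace indicators by functions. For Borel $u\ge0$ and nonempty $D$, define
$$J_D(u)=\sup_{F}\int\max_{s\in F}u(z-s)\,\gamma(dz),$$
where $F$ ranges over nonempty finite subsets of $D$.

**Theorem 2.** *Let $u:\mathbb R^n\to[0,1]$ be Borel, with $\beta=\int u\,d\gamma>0$. There is a closed convex set $K$ with $\gamma(K)\ge\beta$ such that*
$$\frac{\gamma(K+D)}{\gamma(K)}\le\frac{J_D(u)}{\beta}\quad\text{for every nonempty convex }D.$$

Since $J_D(\mathbf 1_C)\le\gamma(C+D)$, this contains (3). The main step in its proof concerns a weighted average of finitely many criteria.

**Proposition 1.** *Let $D_1,\dots,D_k$ be nonempty compact convex sets and let $w$ be a probability vector. There is a convex $f:\mathbb R^n\to\mathbb R$ with $\int e^f d\gamma=1$ such that*
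$$\int u\,e^f\,d\gamma\le\sum_jw_jJ_{D_j}(u)\quad\text{for every Borel }u\ge0.$$
*Equality holds whenever $u$ is a bounded, continuous, nonincreasing function of $f$.*

The weighted criterion therefore behaves like the type II error against a simple alternative with likelihood ratio $e^f$. The idea of reducing such a nonadditive criterion to a least favorable likelihood ratio is due to Huber and Strassen (1973). What matters here is that the ratio is log-convex.

### 2.3. The role of the assumptions

**Proposition 2.**

1. *For $n=2$, $\Sigma=I$, and every $\alpha$, there is a non-equivariant confidence set whose oracle bound in the running example is not weakly dominated by the certificate of any P-certified decision, randomized or not.*
2. *Let $n\ge2$ and let $\mu$ be a probability measure with density $e^\psi$, where $\psi\in C^2(\mathbb R^n)$. Suppose that for every closed $C$ of positive measure, (3) holds with $\mu$ in place of $\gamma$ for some closed convex $K$. Then $\mu$ is Gaussian.*
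3. *For each $\beta\in(0,1/2)$, there is a set $C\subset\mathbb R$ with $\gamma(C)=\beta$ such that every convex $K$ satisfying (3) has $\gamma(K)>\beta$.*

Part 1 shows that naming an action can have a real cost. Part 3 shows that the enlargement in (3), which is the reason for the coin flip, cannot always be avoided. We do not determine whether it can be avoided for nonrandom $C$ with $\gamma(C)\ge1/2$.

Procedures that adapt to the gaps between estimates (Andrews, Kitagawa and McCloskey, 2024; Shi and Barber, 2026) are not equivariant in our sense, so Theorem 1 does not rank them. A worst-case version does apply to every confidence set.

**Proposition 3.** *For any $1-\alpha$ confidence set $\hat\Theta$, there is a calibrated convex set such that, for every Borel convex $D$ and every $\theta$,*
$$P_\theta(\hat\Theta_K\text{ meets }\theta+D)\le\sup_{\vartheta}P_\vartheta(\hat\Theta\text{ meets }\vartheta+D).$$

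By the reasoning behind (5), giving up equivariance cannot tighten the oracle bound uniformly over joint translations of the decision problem and the parameter.

## 3. Illustrations

### 3.1. Confidence bounds for optimal welfare

Let $\mathcal A\subset\mathbb R^n$ be a compact convex set of allocations, with welfare $a'\theta$ and optimal welfare $W(\theta)=\max_{a\in\mathcal A}a'\theta$. Ponomarev and Semenova (2024) study lower confidence bounds for optimal welfare. They distinguish this problem from bounding the welfare of a selected policy, as in Chernozhukov, Lee, Rosen and Sun (2025). For a large class of bounds, solving the first problem suffices to solve the second.

**Corollary 2.** *Suppose $T:\mathbb R^n\to\mathbb R$ satisfies $T(y)-T(z)\le W(y-z)$ for all $y,z$, and $\gamma(T>0)\le\alpha$. Then there are a recommendation $\delta\in\mathcal A$ and a possibly randomized bound $T^*$ such that, for all $\theta$ and $t$,*
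$$P_\theta(\delta'\theta\ge T^*)\ge1-\alpha\qquad\text{and}\qquad P_\theta(T^*>t)\ge P_\theta(T(Y)>t).$$

*Proof.* Take $C=\{T\le0\}$ and $L=-a'\theta$. If $\theta\in Y-C$, then $W(\theta)\ge T(Y)-T(Y-\theta)\ge T(Y)$. Hence $\underline R_{\hat\Theta}\le-T(Y)$. Apply Theorem 1 and set $T^*=-R_{\hat\Theta_K}$. ∎

For the simplex, the condition on $T$ holds whenever $T$ is nondecreasing in each coordinate and $T(y+t\mathbf 1)=T(y)+t$. This covers the Simes and median bounds in the running example. For subgroup treatment with $\mathcal A=[0,1]^n$, it covers every differentiable $T$ with partial derivatives in $[0,1]$. Neither case requires $T$ to be convex.

### 3.2. Testing whether any treatment is beneficial

Consider $H_0:\theta\le0$. A test that is nondecreasing in each coordinate has its largest null rejection probability at the origin.

**Corollary 3.** *Let $\phi:\mathbb R^n\to[0,1]$ be a nondecreasing test with $\mathbb E_0\phi=\alpha$. There is a closed convex $K$ such that $\phi^*=1-p_K\mathbf 1_K$ is a nondecreasing test of size $\alpha$, and $\mathbb E_\theta\phi^*\ge\mathbb E_\theta\phi$ for every $\theta\in\mathbb R^n$.*

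*Proof.* Apply Theorem 2 to $u=1-\phi$. For $D=-\theta-\mathbb R^n_+$, monotonicity gives $J_D(u)=\mathbb E_\theta u$. At $\theta=0$ we obtain $\gamma(K-\mathbb R^n_+)\le\gamma(K)$. Since $K$ is closed and convex with positive measure, $K-\mathbb R^n_+=K$, so $\phi^*$ is nondecreasing. At general $\theta$ we obtain $p_KP_\theta(Y\in K)\le\mathbb E_\theta u$. ∎

Eaton (1970) obtains monotone convex acceptance regions when power is compared only at $\theta\ge0$. Birnbaum's theorem compares power everywhere, but controls size only at the origin. Corollary 3 keeps size control on the composite null while comparing power at alternatives where some treatments help and others harm.

## 4. E-certificates for the oracle bound

Let $g:\mathbb R^n\to[-\infty,\infty)$ be Borel with $\int e^g d\gamma\le1$. Then $e^{g(Y-\theta)}$ is an equivariant family of e-variables. For $L\ge0$, and with $0/0=0$, the analogues of (1) and (2) are
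$$R_g=\inf_a\sup_\theta\frac{L(a,\theta)}{e^{g(Y-\theta)}},\qquad \underline R_g=\sup_\theta\inf_a\frac{L(a,\theta)}{e^{g(Y-\theta)}}.$$
If $\delta$ attains the first infimum, then $\mathbb E_\theta[L(\delta,\theta)/R_g]\le1$ (Grünwald, 2023). Andrews and Chen call such a bound an E-certificate.

**Theorem 3.** *For every such $g$, there is a convex $f:\mathbb R^n\to\mathbb R$ with $\int e^f d\gamma\le1$ and the following property. In every convex problem whose loss is nonnegative and log-concave in $\theta$,*
$$\mathbb E_\theta\log R_f\le\mathbb E_\theta\log\underline R_g\quad\text{for all }\theta.$$

Examples are the exponential loss $e^{-a'\theta}$ and the shortfall $(b-a'\theta)_+$. The comparison is in expected logarithm rather than stochastic dominance, and no coin flip is needed.

## 5. Conclusion

With Gaussian estimates and equivariant confidence sets, showing that a good action exists in a convex problem is no easier than certifying one. An apparent gap between the two can be removed by changing the confidence set, and one change serves every convex problem. Our proof obtains that set by compactness. Computing it efficiently is a natural next question.

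## References

Andrews, I. and Chen, J. (2025). Certified decisions. arXiv:2502.17830.

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics*, 139, 305–358.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Annals of Mathematical Statistics*, 26, 21–36.

Caselles, V., Miranda, M. and Novaga, M. (2010). Total variation and Cheeger sets in Gauss space. *Journal of Functional Analysis*, 259, 1491–1516.

Chambolle, A., Goldman, M. and Novaga, M. (2013). Representation, relaxation and convexity for variational problems in Wiener spaces. *Journal de Mathématiques Pures et Appliquées*, 99. arXiv:1109.6094.

Chernozhukov, V., Lee, S., Rosen, A. M. and Sun, L. (2025). Policy learning with confidence. arXiv:2502.10653.

Eaton, M. L. (1970). A complete class theorem for multidimensional one-sided alternatives. *Annals of Mathematical Statistics*, 41, 1884–1888.

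Fathi, M., Gozlan, N. and Prodhomme, M. (2020). A proof of the Caffarelli contraction theorem via entropic regularization. *Calculus of Variations and Partial Differential Equations*, 59. arXiv:1904.06053.

Grünwald, P. (2023). The e-posterior. *Philosophical Transactions of the Royal Society A*, 381.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1, 251–263.

Luenberger, D. G. (1969). *Optimization by Vector Space Methods*. Wiley.

Manski, C. F. (2021). Econometrics for decision making: Building foundations sketched by Haavelmo and Wald. *Econometrica*, 89, 2827–2853.

Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. *Annals of Mathematical Statistics*, 38, 681–697.

Ponomarev, K. and Semenova, V. (2024). On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443.

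Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

Shi, K. and Barber, R. F. (2026). Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika*, 73, 751–754.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8, 171–176.

## Appendix A. Proofs

A linear change of coordinates lets us take $\Sigma=I$. Write $\varphi$ for the standard Gaussian density. We use three standard results.

- **Prékopa (1973).** Integrating a log-concave function over some of its variables gives a log-concave function.
- **Sion (1958).** Suppose a continuous function on $\mathcal A\times B$ is quasi-convex in its first argument and quasi-concave in its second, where $\mathcal A$ is compact and convex and $B$ is convex. Then $\min_{\mathcal A}\sup_B=\sup_B\min_{\mathcal A}$.
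- **Lagrange multipliers** (Luenberger, 1969, §8.3). Suppose a real convex function is minimized over a convex subset of a vector space, subject to finitely many convex inequalities that some point satisfies strictly. Then any solution minimizes the Lagrangian over that subset, for some nonnegative multipliers.

We also record three elementary facts.

**(F1)** $J_D(u)$ is nondecreasing in $D$ and in $u$. It is convex and positively homogeneous in $u$. Translations preserve null sets, so $J_D$ ignores changes to $u$ on a null set. By Fatou's lemma along almost everywhere convergent subsequences, it is lower semicontinuous under convergence in measure.

**(F2)** If $K$ and $D$ are nonempty and convex and $\gamma(K)>0$, then $J_D(\mathbf 1_K)=\gamma(K+D)$. Indeed, let $D_0$ be countable and dense in $D$. Then $K+D_0$ contains $\operatorname{int}K+D$, a convex set with the same closure as $K+D$. Convex sets have null boundaries, so $\gamma(K+D_0)=\gamma(K+D)$.

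**(F3)** For $b>0$, the closed convex sets of measure at least $b$ are compact in the metric $\gamma(K\triangle K')$. This follows from Blaschke's selection theorem on balls of increasing radius and a diagonal argument.

### A.1. A log-convex coupling

A *simple cost* is a continuous convex function $c$ on a nonempty compact convex set $D$. Write
$$(g\square c)(z)=\inf_{s\in D}\{g(z-s)+c(s)\}.$$

**Lemma A.1.** *Let $c_1,\dots,c_k$ be simple costs with domains $D_j$, and let $m_j$ be the uniform distribution on $D_j$ within its affine hull. Let $j\sim w$ and $Z\sim\gamma$ be independent. Along a sequence of integers $N\to\infty$, there are convex functions $f_N$ and random vectors $S_N$ with the following properties.*

(a) *Given $(j,Z)$, the law of $S_N$ has a density with respect to $m_j$.*

(b) *$X_N=Z-S_N$ has law $e^{f_N}d\gamma$.*

(c) *$|f_N(x)|\le b+\rho|x|$ for constants $b,\rho$, and $f_N\to f$ locally uniformly, where $f$ is convex and $\int e^f d\gamma=1$.*

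(d) *The nonnegative variable $f(X_N)+c_j(S_N)-(f\square c_j)(Z)$ has expectation tending to zero.*

*Proof.* Let $\rho=\max\{|s|:s\in\bigcup_jD_j\}$, and let $\mathcal L$ be the set of convex $\rho$-Lipschitz functions on $\mathbb R^n$. Fix $N\ge1$. For $\xi\in\mathcal L$, define
$$A_j\xi(z)=\int e^{-N\{\xi(z-s)+c_j(s)\}}\,m_j(ds),$$
$$\Psi\xi(x)=\frac1{N+1}\log\sum_jw_j\int\frac{e^{-Nc_j(s)-x's-|s|^2/2}}{A_j\xi(x+s)}\,m_j(ds).$$

We first show that $\Psi$ maps $\mathcal L$ into itself. By Prékopa's theorem, $A_j\xi$ is log-concave. Its logarithm is also $N\rho$-Lipschitz. Hence the logarithm of each integrand in $\Psi\xi$ is convex and $(N+1)\rho$-Lipschitz in $x$. Sums and integrals preserve log-convexity, by Hölder's inequality, and they preserve the Lipschitz bound on the logarithm. Thus $\Psi\xi\in\mathcal L$.

Next, $|\Psi\xi(x)-\Psi\tilde\xi(x)|$ is at most the supremum of $|\xi-\tilde\xi|$ over the ball of radius $2\rho$ about $x$. So $\Psi$ is continuous under locally uniform convergence. The set $\{\xi\in\mathcal L:\xi(0)=0\}$ is convex and, by Arzelà–Ascoli, compact. The Schauder–Tychonoff theorem gives a fixed point $\xi$ of the map $\xi\mapsto\Psi\xi-\Psi\xi(0)$. For constants $t$ we have $\Psi(\xi+t)=\Psi\xi+Nt/(N+1)$. Therefore $f_N=\xi+(N+1)\Psi\xi(0)$ satisfies $\Psi f_N=f_N$.

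Given $(j,Z)$, draw $S_N$ with $m_j$-density
$$s\mapsto e^{-N\{f_N(Z-s)+c_j(s)\}}\big/A_jf_N(Z).$$
This gives (a). Since $\varphi(x+s)=\varphi(x)e^{-x's-|s|^2/2}$, the Lebesgue density of $X_N$ is
$$\sum_jw_j\int\varphi(x+s)\frac{e^{-N\{f_N(x)+c_j(s)\}}}{A_jf_N(x+s)}\,m_j(ds)=\varphi(x)\,e^{-Nf_N(x)+(N+1)\Psi f_N(x)}=\varphi(x)e^{f_N(x)}.$$
This gives (b). The identity $\int e^{f_N}d\gamma=1$ and the Lipschitz bound keep $f_N(0)$ bounded. Arzelà–Ascoli and dominated convergence then give (c) along a subsequence.

For (d), fix $(j,z)$ and put $\Delta(s)=f(z-s)+c_j(s)-(f\square c_j)(z)$. This function is continuous on $D_j$, has minimum zero, and is bounded uniformly in $(j,z)$. Fix $\eta>0$. Once $|f_N-f|\le\eta$ on $z-D_j$,
$$P\{\Delta(S_N)>4\eta\mid j,Z=z\}\le\frac{e^{-3N\eta}}{e^{-2N\eta}\,m_j(\Delta<\eta)}.$$
The right side tends to zero because $m_j$ has full support on $D_j$. Bounded convergence gives (d). ∎

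### A.2. Proof of Proposition 1

Apply Lemma A.1 with $c_j=0$ on $D_j$. Let $\bar u_j(z)$ be the $m_j$-essential supremum of $s\mapsto u(z-s)$. If $s_1,s_2,\dots$ are independent draws from $m_j$, then for each $z$, $\max_{i\le M}u(z-s_i)\uparrow\bar u_j(z)$ almost surely. Tonelli's theorem and monotone convergence give $\int\bar u_j\,d\gamma\le J_{D_j}(u)$.

By (a), $u(X_N)\le\bar u_j(Z)$ almost surely. Thus (b) gives
$$\int ue^{f_N}d\gamma=\mathbb Eu(X_N)\le\sum_jw_jJ_{D_j}(u),$$
and Fatou's lemma proves the inequality.

Now let $u=\chi\circ f$, with $\chi$ bounded, continuous and nonincreasing. Such a $\chi$ is uniformly continuous, so (c) and (d) give
$$\int ue^fd\gamma=\lim_N\mathbb E\chi(f(X_N))=\sum_jw_j\int\max_{s\in D_j}u(z-s)\,\gamma(dz)\ge\sum_jw_jJ_{D_j}(u).$$
This proves the equality case. ∎

### A.3. Proof of Theorem 2

Fix nonempty compact convex sets $D_1,\dots,D_k$ and $\eta\in(0,1]$. Write $J_j=J_{D_j}$ and $r_j=J_j(u)\in(0,1]$. Choose $q\ge2$ so large that $(1+1/\eta)^{1/(q-1)}\le e^\eta$.

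*Step 1: replace $u$ by a root of a concave function.* Consider the problem
$$\min\ \frac1q\int v^q\,d\gamma\quad\text{over }0\le v\in L^q(\gamma),\quad\text{subject to }\int v\,d\gamma\ge\beta\ \text{ and }\ J_j(v)\le e^\eta r_j\text{ for all }j.$$
By (F1), the feasible set is closed and convex. It contains $u$. Since $L^q$ is reflexive, there is a solution $v$, and $\int v^qd\gamma\le\int u^qd\gamma\le\beta$.

The function $e^{\eta/2}u$ satisfies all $k+1$ constraints strictly. Hence there are $\lambda,w_1,\dots,w_k\ge0$ such that $v$ minimizes
$$\Lambda(\tilde v)=\frac1q\int\tilde v^q\,d\gamma-\lambda\int\tilde v\,d\gamma+\sum_jw_jJ_j(\tilde v)$$
among nonnegative $\tilde v\in L^q$ with every $J_j(\tilde v)$ finite.

Let $\bar w=\sum_jw_j$. If $\bar w>0$, take $f$ from Proposition 1 with weights $w/\bar w$. Otherwise take $f=0$. The function $h=\lambda-\bar we^f$ is concave, continuous and bounded above. Proposition 1 gives
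$$\Lambda(\tilde v)\ge\int(\tilde v^q/q-h\tilde v)\,d\gamma.$$
At each point, the integrand is uniquely minimized by $\tilde v=h_+^{1/(q-1)}$. This is a bounded, continuous, nonincreasing function of $f$, so it attains equality in the display. Therefore $v=h_+^{1/(q-1)}$ almost everywhere.

*Step 2: replace $v$ by one level set.* Let $G(t)=\gamma(h>t)$. The set $\{(x,t):h(x)>t\}$ is convex, so $G$ is log-concave by Prékopa's theorem. Hölder's inequality gives
$$\beta\le\int v\,d\gamma\le\beta^{1/q}G(0)^{1-1/q},$$
and hence $G(0)\ge\beta$.

Put $\tau=\inf\{t\ge0:G(t)\le e^{-\eta}G(0)\}$ and $K=\{h\ge\tau\}$. Since $G$ is right-continuous and $h$ is bounded above, $0<\tau<\infty$. The set $K$ is closed and convex, and
$$G(\tau)\le e^{-\eta}G(0)\le\gamma(K).$$
Log-concavity gives $G(x\tau)\le e^{-\eta x}G(0)$ for $x\ge1$. Thus
$$\int h_+\,d\gamma=\int_0^\infty G(t)\,dt\le\tau G(0)(1+1/\eta).$$
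Let $b=\tau^{1/(q-1)}$. Jensen's inequality, under $\gamma$ conditioned on $\{h>0\}$, yields
$$\beta\le\int v\,d\gamma\le G(0)\{\tau(1+1/\eta)\}^{1/(q-1)}\le e^{2\eta}b\,\gamma(K).$$
Also $v\ge b\mathbf 1_K$ almost everywhere, so (F1) and (F2) give $b\,\gamma(K+D_j)\le J_j(v)\le e^\eta r_j$. We conclude that, for $D=D_1,\dots,D_k$,
$$\gamma(K)\ge e^{-\eta}\beta\qquad\text{and}\qquad\beta\,\gamma(K+D)\le e^{3\eta}\gamma(K)J_D(u).\tag{6}$$

*Step 3: choose one set for all $D$.* By (F3), the closed convex sets of measure at least $\beta/e$ form a compact space. For each nonempty compact convex $D$ and each $\eta\in(0,1]$, condition (6) defines a closed subset of this space, by (F1) and (F2). Steps 1 and 2 show that any finitely many of these subsets intersect. Hence all of them share a point $K$. This $K$ satisfies the theorem for compact convex $D$.

Finally, let $D$ be any nonempty convex set and let $F\subseteq D$ be finite and nonempty. Then
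$$\beta\,\gamma(K+F)\le\beta\,\gamma(K+\operatorname{conv}F)\le\gamma(K)J_{\operatorname{conv}F}(u)\le\gamma(K)J_D(u).$$
Take the supremum over $F$ and use (F2). ∎

### A.4. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $u_0(z)=P(z\in C)$ and $u=(1-\alpha)u_0/\int u_0\,d\gamma$. Then $u\le u_0$ and $\int u\,d\gamma=1-\alpha$. Take $K$ from Theorem 2. For finite $F$, we have $\max_{s\in F}u(z-s)\le P(z\in C+F)$. So, for every nonempty Borel convex $D$,
$$P_\theta(\hat\Theta_K\text{ meets }\theta+D)=p_K\gamma(K+D)\le J_D(u)\le P_\theta(\hat\Theta\text{ meets }\theta+D).$$

In a convex problem, $V=\min_aL(a,\cdot)$ is continuous and quasi-concave. Taking $D=\{V>r\}-\theta$ gives
$$P_\theta(\underline R_{\hat\Theta_K}>r)\le P_\theta(\underline R_{\hat\Theta}>r).$$
If $D$ is empty, both sides are zero. Sion's theorem gives $R_{\hat\Theta_K}=\underline R_{\hat\Theta_K}$. Applying the display at thresholds increasing to $r$ proves weak dominance.

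The function $(y,a)\mapsto\sup_{z\in K}L(a,y-z)$ is lower semicontinuous and $\mathcal A$ is compact, so a Borel minimizer $\delta(y)$ exists. On the event $\theta\in\hat\Theta_K$, which has probability $1-\alpha$, we have $L(\delta(Y),\theta)\le R_{\hat\Theta_K}$. This proves part 1.

For part 2, let $\sigma_K(e)=\sup_{z\in K}e'z$ for a unit vector $e$. In the one-action problem $L=-e'\theta$,
$$P_0(R_{\hat\Theta_K}\ge r)=p_K\Phi(\sigma_K(e)-r).\tag{7}$$
By part 1, this is at most $\Phi(\sigma_C(e)-r)$. Comparing Gaussian tails as $r\to\infty$ gives $\sigma_K(e)\le\sigma_C(e)$. Hence $K$ lies in the closed convex hull of $C$. A continuous quasi-convex function has the same supremum over a set as over its closed convex hull, which gives the last claim. ∎

*Proof of Corollary 1.* Completeness follows from Theorem 1 and (2). Suppose $\hat\Theta_{K'}$ dominates $\hat\Theta_K$. Letting $r\to\infty$ in (7) gives $K'\subseteq K$. Letting $r\to-\infty$ gives $p_{K'}\le p_K$, that is, $\gamma(K')\ge\gamma(K)$. Nested closed convex sets of equal positive measure coincide. ∎

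### A.5. Proof of Proposition 2

*Part 1.* Let $z=\Phi^{-1}(1-\alpha)$. Choose $t$ so large that $P_0(Y_1>1+z\text{ or }Y_2>t)\le\alpha$. Define
$$T=\begin{cases}1,&Y_1>1+z,\\0,&Y_1\le1+z\text{ and }Y_2>t,\\-\infty,&\text{otherwise},\end{cases}\qquad\hat\Theta=\{\theta:\max_i\theta_i\ge T\}.$$
If $\max_i\theta_i<0$, noncoverage has probability at most $P_0(T\ge0)\le\alpha$. If $0\le\max_i\theta_i<1$, it has probability $P_\theta(Y_1>1+z)\le\alpha$. Otherwise it is impossible. So $\hat\Theta$ is a confidence set, with oracle bound $-T$.

Suppose $(\delta,R)$ is P-certified and $R$ weakly dominates $-T$. Put $A=\{R\le-1\}$ and $B=\{-1<R\le0\}$. When $\max_i\theta_i<1$, the certificate fails on $A$. By continuity in $\theta$, $P_{(1,0)}(A)\le\alpha$. Dominance gives $P_{(2,0)}(A)\ge P_{(2,0)}(Y_1>1+z)$. Uniqueness in the Neyman–Pearson lemma then forces $A=\{Y_1>1+z\}$ almost surely.

At $\theta=(1-\eta,-M)$, with $0<\eta<1$ and $M>0$, the certificate fails on $A$ and on the disjoint event $B\cap\{\delta_2>1/M\}$. As $\eta\downarrow0$, the probability of $A$ tends to $\alpha$. The second event is therefore null under $(1,-M)$, and hence under every $\theta$. Letting $M\to\infty$ shows that $\delta=(1,0)$ almost surely on $B$.

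At $\theta=(-M,M)$, the certificate thus fails on $B$. But dominance gives $P_\theta(B)\ge P_\theta(T\ge0)-P_\theta(A)$, which tends to one as $M\to\infty$. This is a contradiction.

*Part 2.* Fix $s$ and let $\ell_s(x)=\psi(x+s)-\psi(x)$. Take any $t$ such that $\mu(\ell_s=t)=0$ and $C=\{\ell_s\le t\}$ has positive measure. Let $K$ satisfy (3), and put $p=\mu(C)/\mu(K)\le1$. The choice $D=\{s\}$ gives
$$\int(p\mathbf 1_K-\mathbf 1_C)(e^{\ell_s}-e^t)\,d\mu\le0.$$
The integrand is nonnegative, so $p\mathbf 1_K=\mathbf 1_C$ almost everywhere. Since $\ell_s$ is continuous and $K$ is the closure of its interior,
$$\{\ell_s<t\}\subseteq K\subseteq\{\ell_s\le t\}.$$
This holds for all but countably many $t>\inf\ell_s$, so $\ell_s$ is quasi-convex. The identity $\ell_s(x)=-\ell_{-s}(x+s)$ shows that it is also quasi-concave.

Every nonempty proper sublevel set of $\ell_s$ is therefore a half-space, and nested half-spaces are parallel. So there is a unit vector $v_s$ with
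$$\nabla\psi(x+s)-\nabla\psi(x)\in\mathbb R_+v_s\quad\text{for all }x.$$
Let $H=\nabla^2\psi$. Take $s=\eta e$ and let $\eta\downarrow0$ along a sequence on which $v_s$ converges. It follows that, for each $e\ne0$, the vectors $H(x)e$ lie on one ray as $x$ varies.

Let $\bar H=\sum_i\omega_iH(x_i)$, where $(x_i)$ is dense and the weights $\omega_i>0$ make the sum converge absolutely. If $\bar He=0$ for some $e\ne0$, then $H(\cdot)e\equiv0$. In that case $\psi$ is affine along every line in direction $e$, contradicting integrability. So $\bar H$ is invertible, and every nonzero vector is an eigenvector of $\bar H^{-1}H(x)$. Thus $\bar H^{-1}H(x)=\kappa(x)I$ for a scalar $\kappa(x)$.

The map $\bar H^{-1}\nabla\psi$ has Jacobian $\kappa(x)I$, so its $i$th coordinate depends only on the $i$th coordinate of $x$. Hence $\kappa$ depends only on the first coordinate, and also only on the second. It is constant, so $\psi$ is quadratic and $\mu$ is Gaussian.

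*Part 3.* Let $C=\{|z|\ge t\}$ have measure $\beta$. Suppose an interval $K$ of measure $\beta$ satisfies (3). The function $s\mapsto\gamma(C+s)-\gamma(K+s)$ is minimized at zero. Differentiating gives $\int_Kz\,d\gamma=\int_Cz\,d\gamma=0$, so $K$ has endpoints $\pm b$ for some $b>0$. Since $\beta<1/2$, we have $b<\Phi^{-1}(3/4)<t$. But taking $D=[-\eta,\eta]$ in (3) and letting $\eta\downarrow0$ gives $\varphi(b)\le\varphi(t)$, a contradiction. ∎

### A.6. Proof of Proposition 3

We use Hunt–Stein averaging. Let $u_\vartheta(z)=P(\vartheta\in\hat\Theta\mid Y=\vartheta+z)$, where the probability is over any randomization. Then $\int u_\vartheta\,d\gamma\ge1-\alpha$. Let $\bar u_M$ be the average of $u_\vartheta$ over $\vartheta\in[-M,M]^n$. Along a subsequence, $\bar u_M$ converges weakly in $L^2(\gamma)$ to some $u$ with $0\le u\le1$ and $\int u\,d\gamma\ge1-\alpha$.

Fix a nonempty finite $F\subseteq D$. For $s\in F$, the value $\bar u_M(z-s)$ differs by $O(1/M)$, uniformly in $z$, from the average over $\vartheta$ of
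$$u_{\vartheta+s}(z-s)=P(\vartheta+s\in\hat\Theta\mid Y=\vartheta+z).$$
Consequently,
$$\int\max_{s\in F}\bar u_M(z-s)\,\gamma(dz)\le\sup_\vartheta P_\vartheta(\hat\Theta\text{ meets }\vartheta+D)+O(1/M).$$
The left side is a convex, norm lower semicontinuous functional of $\bar u_M$, so it is weakly lower semicontinuous. Passing to the limit and taking the supremum over $F$ gives
$$J_D(u)\le\sup_\vartheta P_\vartheta(\hat\Theta\text{ meets }\vartheta+D).$$
Scale $u$ down to have integral $1-\alpha$ and apply Theorem 2. ∎

### A.7. Proof of Theorem 3

Write $I_c(g)=\int(g\square c)\,d\gamma$. This is well defined in $[-\infty,\infty)$. Indeed, $g\square c\le g(\cdot-s)+c(s)$, and the positive part of $g(\cdot-s)$ is integrable by $g_+\le2e^{g/2}$ and Cauchy–Schwarz.

Let $\mathcal F$ be the set of finite convex $f$ with $\int e^fd\gamma\le1$. It is convex. For simple $c$, the functional $I_c$ is finite and concave on $\mathcal F$. We claim that some $f\in\mathcal F$ satisfies
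$$I_c(f)\ge I_c(g)\quad\text{for every simple cost }c.\tag{8}$$
Only costs with $I_c(g)>-\infty$ matter. If there are none, take $f=0$.

*Step 1: finitely many costs.* Fix such costs $c_1,\dots,c_k$ and a probability vector $w$, and apply Lemma A.1. By (b) and Jensen's inequality,
$$\mathbb E[g(X_N)-f_N(X_N)]\le\log\int e^gd\gamma\le0.$$
Using (c) and (d),
$$\sum_jw_jI_{c_j}(g)\le\mathbb E[g(X_N)+c_j(S_N)]\le\mathbb E[f_N(X_N)+c_j(S_N)]\longrightarrow\sum_jw_jI_{c_j}(f).$$
Consider the set of vectors that lie coordinatewise below $(I_{c_j}(f))_j$ for some $f\in\mathcal F$. It is convex and closed downward. The last display holds for every $w$, with an $f$ depending on $w$, so no hyperplane strictly separates $(I_{c_j}(g))_j$ from this set. Hence, for each $\eta>0$, one $f\in\mathcal F$ satisfies $I_{c_j}(f)\ge I_{c_j}(g)-\eta$ for all $j$.

*Step 2: compactness.* A convex $f$ is at least $f(x)$ on some half-space with $x$ on its boundary. So every $f\in\mathcal F$ satisfies $f(x)\le-\log\Phi(-|x|)$, a bound of quadratic growth. By Fatou's lemma, $\mathcal F$ is closed under locally uniform convergence, and $I_c$ is upper semicontinuous on $\mathcal F$ for each simple $c$.

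Fix a simple cost $c_0$ with $I_{c_0}(g)>-\infty$ and a point $s_0$ in its domain. On
$$\mathcal F_0=\{f\in\mathcal F:I_{c_0}(f)\ge I_{c_0}(g)-1\},$$
the integral $\int f(z-s_0)\gamma(dz)$ is bounded below. Together with the pointwise upper bound, this makes $\mathcal F_0$ bounded in $L^1$ on every ball. Convex functions with this property are locally uniformly bounded and equi-Lipschitz, so $\mathcal F_0$ is compact.

By Step 1, the closed sets $\{f\in\mathcal F_0:I_c(f)\ge I_c(g)-\eta\}$ have the finite intersection property. A common point satisfies (8).

*Step 3: decision problems.* The function $L(a,\theta)e^{-f(Y-\theta)}$ is quasi-convex in $a$ and log-concave in $\theta$. Sion's theorem gives $R_f=\underline R_f$. If $V\equiv0$, both bounds in the theorem vanish.

Otherwise, fix $\theta$ and set $c(s)=-\log V(\theta+s)$ on the open convex set where $V(\theta+s)>0$. Since $V$ is continuous and log-concave, $c$ is continuous and convex. Extending the notation $\square$ to this domain,
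$$\log\underline R_g=-(g\square c)(Y-\theta),\qquad\log R_f=-(f\square c)(Y-\theta).$$
Let $c_i$ be the restrictions of $c$ to compact convex sets that increase to its domain. By (8), $I_{c_i}(f)\ge I_{c_i}(g)\ge I_c(g)$. Since $f\square c_i\downarrow f\square c$ and $f\square c_1$ is integrable, monotone convergence gives $I_c(f)\ge I_c(g)$. This is the desired inequality. ∎
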